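# Dynamic Assortment Optimization with a Latent-Class Logit Choice Model and Repeat Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a retailer who offers at most $C$ out of $N$ products to customers from $K$ unobserved classes, each with its own unknown multinomial logit model. If every customer chooses once, a known construction with exponentially many classes in $C$ forces a regret of order $N^{C/2}\sqrt T$. We show that the regret becomes polynomial in $N$, $C$, and $K$ when every customer makes two choices that are independent given her class. Over $T$ customers, our policy has regret $\tilde O(C^4K^{3/2}N\sqrt T)$ against the best fixed assortment. It needs no separation between classes, no identifiability, no bound on the preference weights, and no knowledge of $K$. For $3\le C\le N/4$, $6\le K\le N/4$, and long horizons, we prove a lower bound of order $N\sqrt{KT}/C$, so the dependence on $N$ and $T$ is optimal up to logarithms. The upper bound extends to logit models with a fixed number of random coefficients having exponential tails. Our guarantees are statistical: the policy searches over the feasible assortments, and we do not claim a polynomial running time.

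## 1. Introduction

A retailer who learns demand by changing her assortment faces far more assortments than she can test. She therefore needs a choice model that turns observations on a few assortments into predictions for the rest. The multinomial logit (MNL) model does this well, because the ratio between the selection probabilities of two products is the same in every assortment containing both. Rusmevichientong, Shen, and Shmoys (2010) used this property to design a policy that explores only enough assortments to cover all pairs of products.

The property fails once customers differ from one another. The standard remedy is the latent-class logit model, in which each customer belongs to one of several unobserved segments (Kamakura and Russell, 1989). Mixtures of logit models can approximate any random utility model (McFadden and Train, 2000). The first question that Rusmevichientong et al. (2010, Section 5) leave open is to obtain a regret bound for the latent-class model.

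With anonymous transactions there is a serious obstacle, which we recall in Section 1.3: a mixture can hide the best assortment so well that the retailer must try the assortments one at a time. Many transactions, however, are not anonymous. Loyalty cards and online accounts link the purchases of one customer, and mixed logit models are commonly fitted to such panels (Revelt and Train, 1998). We show that the shortest possible panel, two choices per customer, removes the obstacle for every number of classes.

### 1.1 The Model

The products are $1,\ldots,N$, and product $i$ has a known marginal profit $w_i\in[0,1]$. Alternative $0$ represents no purchase and has $w_0=0$. We are given a nonempty collection $\mathcal S$ of feasible assortments, each with at most $C$ products, where $2\le C\le N$. The main example is the *capacity constraint*, under which $\mathcal S$ contains all such assortments, but our upper bounds allow any $\mathcal S$. We write $S^+=S\cup\{0\}$.

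Each customer has an unobserved preference vector $\boldsymbol v\in[0,\infty)^N$ drawn from an unknown distribution $\nu$, and $v_0=1$. When offered $S$, she selects $i\in S^+$ with probability

$$\theta_i(S)=\frac{v_i}{1+\sum_{k\in S}v_k}.$$

Thus $\theta_i(S)$ is a random variable. We write $\mathsf E_\nu$ for the expectation over $\boldsymbol v$ alone, with everything else held fixed. The selection probabilities, the expected profit, and the optimal profit are

$$p_i(S)=\mathsf E_\nu[\theta_i(S)],\qquad f(S)=\sum_{i\in S}w_i\,p_i(S),\qquad Z^*=\max_{S\in\mathcal S}f(S).$$

The model *has $K$ classes* if $\nu$ is supported on at most $K$ vectors.

In each period $t$, a new customer with an independent preference vector visits twice. A policy $\psi$ chooses two assortments $S_t,S_t'\in\mathcal S$, possibly at random, using the data from earlier customers. In particular, the second offer does not depend on the customer's first selection. Given $\boldsymbol v$, her selections $X_t$ and $X'_t$ are independent. Hence, conditionally on the history and the offers,

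$$\Pr\{X_t=i,\ X'_t=j\}=\mathsf E_\nu\big[\theta_i(S_t)\,\theta_j(S'_t)\big].\tag{1}$$

For a known horizon $T\ge2$, the regret is

$$\mathrm{Regret}(T,\psi)=\sum_{t=1}^T\mathsf E\big[2Z^*-f(S_t)-f(S'_t)\big].$$

Our bounds depend on $\nu$ through an *effective number of classes*. For $\rho>0$, let $d(\rho)$ be the smallest positive integer $d$ for which some space $U$ of square-integrable functions of $\boldsymbol v$, of dimension at most $d$, satisfies

$$\min_{u\in U}\ \mathsf E_\nu\big[(\theta_i(S)-u)^2\big]\le\rho\qquad\text{for all } S\in\mathcal S\text{ and } i\in S^+.\tag{2}$$

The function $d(\cdot)$ is finite and nonincreasing. If the model has $K$ classes, then $d(\rho)\le K$ for every $\rho$. Logarithms are natural unless a base is shown, and $c_1,c_2,\ldots$ are positive absolute constants.

### 1.2 Contributions and Organization

Our main result, Theorem 3.1, gives a policy whose regret under every $K$-class model with two visits per customer is

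$$O\Big(C^4K^{3/2}N\sqrt{T\log^3(NT)}\Big).$$

The classes may be arbitrarily rare or arbitrarily similar, and their weights may be arbitrarily large. On each fixed instance, the same policy has regret $O(\log T)$. We know of no earlier regret bound that is sublinear in $T$ and polynomial in $N$, $C$, and $K$ for arbitrary unobserved logit classes with a bounded number of visits per customer.

The policy rests on a prediction result in Section 2. Given any subcollection of $\mathcal S$, we estimate the selection probabilities of all its assortments to within $\epsilon$ from $\tilde O(C^8N^2K^3/\epsilon^2)$ two-visit customers, while offering only assortments from that subcollection (Theorem 2.3). We never estimate the classes, which two visits need not identify (Example 2.1).

The key step is Lemma 2.2. From assortments that have already been offered, we build a matrix whose fixed point is the customer's vector of selection probabilities on a new assortment. Two applications of this matrix give a prediction. Both the prediction and a bound on its error are quadratic in the selection probabilities of the old assortments, so both can be measured through Equation (1).

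Corollary 3.2 extends the regret bound to continuous mixtures with a fixed number of light-tailed random coefficients. Theorem 4.1 gives a lower bound of order $N\sqrt{KT}/C$ under the capacity constraint, for $3\le C\le N/4$, $6\le K\le N/4$, and long horizons. Section 5 discusses extensions, and the appendices contain the remaining proofs.

### 1.3 Literature Review

For a single MNL model, Rusmevichientong et al. (2010) obtain an instance-dependent regret of $O(N^2\log^2T)$, and Sauré and Zeevi (2013) reduce the dependence on the horizon to $\log T$. When the weights are at most one, Agrawal et al. (2019) obtain $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) give a matching lower bound for $C\le N/4$. Kallus and Udell (2020) allow heterogeneous preferences with a low-rank structure, but their retailer observes each customer's type.

The obstacle for single visits comes from Han et al. (2021). For assortments of exactly $C$ products and adversarial preference vectors, they prove a lower bound of order $N^{C/2}\sqrt T$ for fixed $C$ and large $N$ and $T$. Their adversary draws the vectors independently from a fixed distribution in which only $C$ coordinates are random. All selection probabilities are then determined by at most $(C+1)2^C$ expectations. By Carathéodory's theorem, their bound therefore holds for models with $(C+1)2^C+1$ classes. On these same instances, a second visit reduces the exponent of $N$ from $C/2$ to at most $1$. Bodapati and Gupta (2004) study the related difficulty of recovering segments from store-level data.

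Most work on learning logit mixtures aims to recover the classes. Chierichetti et al. (2018) and Tang (2020) treat two classes. Oh and Shah (2014) use several pairwise comparisons per customer, under rank, incoherence, and conditioning assumptions. Hu et al. (2022) give a Frank–Wolfe method that recovers the classes from historical choices. For unstructured mixtures, identification can require $2K-1$ observations per individual (Rabani et al., 2014).

The idea that two observations per user can support good decisions without identification appears in Kleinberg and Sandler (2008). Kwon et al. (2022) use second moments and experimental design in latent bandits with short episodes, where the benchmark adapts within the episode. The bounds in these two papers are polynomial in the number of items or arms. Here an arm would be an entire assortment, so the main difficulty is to predict the behavior of arms that are never played.

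We use several established techniques. Representing logit probabilities as the stationary distribution of a reversible chain is the basis of spectral ranking (Negahban et al., 2017; Maystre and Grossglauser, 2015). Correcting an approximation by its residual to gain an order of accuracy is common in numerical analysis (Becker and Rannacher, 2001). Our pools of assortments are related to barycentric spanners (Awerbuch and Kleinberg, 2008). The determinant argument, phased elimination, and the change-of-measure method are standard in bandit theory (Lattimore and Szepesvári, 2020).

## 2. Predicting the Demand for Every Assortment

In this section, we set profit aside and ask how many customers are needed to estimate $\boldsymbol p(S)=(p_i(S):i\in S^+)$ for all $S$ at once. The following example shows that we cannot proceed by first recovering $\nu$.

**Example 2.1.** Suppose that only product 1 has a positive weight, and let $\theta=v_1/(1+v_1)$. In one population, $\theta$ equals $0.3$ or $0.7$ with equal probability. In another, it equals $0.1$ with probability $0.2$ and $0.6$ with probability $0.8$. Both have $\mathsf E_\nu[\theta]=0.5$ and $\mathsf E_\nu[\theta^2]=0.29$. By Equation (1), no policy can distinguish them, although they have no class in common.

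### 2.1 A Two-Step Identity

Constant ratios fail for the population, but they hold for each customer. For every assortment $B$ and all $i,j\in B^+$,

$$\theta_i(B)\,v_j=\theta_j(B)\,v_i.\tag{3}$$

This relation is linear in the selection probabilities, so it is preserved when we take linear combinations over different assortments $B$. We will approximate the pair $(\theta_i(S),\theta_j(S))$ by such a combination, denoted by $(a_{ij},a_{ji})$. Different pairs may use different combinations. The lemma below shows that if these approximations agree with one another, then they must be correct.

Fix $S\in\mathcal S$, and let $a_{ij}$ be a real variable for each ordered pair of distinct $i,j\in S^+$. Define the vectors $\boldsymbol y(S)$ and $\boldsymbol z(S)$, indexed by $S^+$, by

$$y_i=a_{i0}\quad(i\in S),\qquad y_0=1-\sum_{i\in S}a_{i0},\qquad z_i=y_i+\sum_{j\in S^+\setminus\{i\}}\big(a_{ij}y_j-a_{ji}y_i\big).\tag{4}$$

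Define the *disagreement* by

$$D(S)=\sum_{j\in S}\Big[(a_{0j}-y_0)^2+C\sum_{i\in S\setminus\{j\}}(a_{ij}-y_i)^2\Big].\tag{5}$$

**Lemma 2.2** (Two-Step Identity)**.** *Fix $\boldsymbol v$, and suppose that $a_{ij}v_j=a_{ji}v_i$ for all distinct $i,j\in S^+$. Then*

$$\|\boldsymbol\theta(S)-\boldsymbol y(S)\|_1^2\le8D(S)\qquad\text{and}\qquad\|\boldsymbol\theta(S)-\boldsymbol z(S)\|_1\le8D(S).$$

*Proof.* We omit the argument $S$. Let $W$ be the matrix indexed by $S^+$ with $W_{ij}=a_{ij}$ for $i\ne j$, and with its diagonal chosen so that each column sums to one. Its entries may be negative. For every vector $\boldsymbol x$,

$$(W\boldsymbol x)_i=x_i+\sum_{j\ne i}(a_{ij}x_j-a_{ji}x_i).$$

Since $\boldsymbol\theta$ is proportional to $(v_i:i\in S^+)$, the hypothesis gives $W\boldsymbol\theta=\boldsymbol\theta$. By Equation (4), $\boldsymbol y$ is column $0$ of $W$, and $\boldsymbol z=W\boldsymbol y$.

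Let $A=W-\boldsymbol y\boldsymbol 1^\top$. The coordinates of both $\boldsymbol\theta$ and $\boldsymbol y$ sum to one, so

$$\boldsymbol\theta-\boldsymbol y=A\boldsymbol\theta\qquad\text{and}\qquad\boldsymbol\theta-\boldsymbol z=W(\boldsymbol\theta-\boldsymbol y)=A(\boldsymbol\theta-\boldsymbol y)=A^2\boldsymbol\theta.$$

Let $\kappa$ be the largest $\ell_1$ norm of a column of $A$. Then $\|\boldsymbol\theta-\boldsymbol y\|_1\le\kappa$ and $\|\boldsymbol\theta-\boldsymbol z\|_1\le\kappa^2$.

Column $0$ of $A$ vanishes. Every other column $j$ sums to zero, so its diagonal entry is bounded in absolute value by the $\ell_1$ norm of its other entries. Its $\ell_1$ norm is therefore at most

$$2\Big(|a_{0j}-y_0|+\sum_{i\in S\setminus\{j\}}|a_{ij}-y_i|\Big).$$

By the Cauchy–Schwarz inequality, the square of this expression is at most $8$ times term $j$ of Equation (5). Hence $\kappa^2\le8D$. $\square$

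The constant in the lemma does not depend on $\boldsymbol v$, which is why we need no bound on the weights. The second step is also essential for our rate. From $n$ customers we can only verify that the mean disagreement is of order $n^{-1/2}$. This bounds the error of $\boldsymbol y$ by order $n^{-1/4}$, whereas it bounds the error of $\boldsymbol z$ by order $n^{-1/2}$.

### 2.2 Pools and Tables

For each unordered pair $\{i,j\}\subseteq\{0,1,\ldots,N\}$, we maintain a *pool* $\mathcal P_{ij}=\mathcal P_{ji}$, which is a list of assortments $B$ with $i,j\in B^+$. Given a coefficient vector $\boldsymbol\alpha_{ij}=\boldsymbol\alpha_{ji}$ indexed by the pool, we set

$$a_{ij}=\sum_{B\in\mathcal P_{ij}}\alpha_{ij}(B)\,\theta_i(B)\qquad\text{and}\qquad a_{ji}=\sum_{B\in\mathcal P_{ij}}\alpha_{ij}(B)\,\theta_j(B).\tag{6}$$

Empty sums are zero. By Equation (3), these random variables satisfy the hypothesis of Lemma 2.2 for every $\boldsymbol v$ and every choice of coefficients. The coefficients are *admissible* if $\|\boldsymbol\alpha_{ij}\|_2\le1$ for each pair. All minima over $\boldsymbol\alpha$ below range over admissible coefficients.

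Whatever the assortment $S$, the polynomials $z_i(S)$ and $D(S)$ involve only the following nonconstant monomials:

1. the $2N$ variables $a_{i0}$ and $a_{0i}$;
2. the $N(2N+1)$ products of two of these variables, including squares;
3. the $3N(N-1)$ monomials $a_{ij}^2$, $a_{ij}a_{i0}$, and $a_{ij}a_{j0}$, for distinct $i,j\ge1$.

There are $5N^2$ monomials in all, and we attach a *table* to each. The table of $a_{ij}a_{kl}$ is the matrix $G$ with entries

$$G(B,B')=\mathsf E_\nu[\theta_i(B)\theta_k(B')],\qquad B\in\mathcal P_{ij},\ B'\in\mathcal P_{kl},$$

so that $\mathsf E_\nu[a_{ij}a_{kl}]=\boldsymbol\alpha_{ij}^\top G\boldsymbol\alpha_{kl}$. The table of a single variable $a_{ij}$ is the column $(p_i(B):B\in\mathcal P_{ij})$.

By Equation (1), each entry is the probability of an observable event. We estimate it by its frequency in a fresh batch of $n$ customers, who are offered $(B,B')$, or $(B,B)$ in the case of a single variable. For a polynomial $Q$ in the listed monomials, $\widehat{\mathsf E}[Q]$ denotes the value of $\mathsf E_\nu[Q]$ computed from the estimated tables.

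To decide whether an assortment $S$ should join a pool, we *probe* it. For each ordered pair of distinct $i,j\in S^+$, we estimate in the same way a one-column *probe table*, whose entries are $\mathsf E_\nu[\theta_i(S)^2]$ and $\mathsf E_\nu[\theta_i(S)\theta_i(B)]$ for $B\in\mathcal P_{ij}$. Together with the tables of $a_{ij}^2$ and $a_{ji}^2$, the probe tables give an estimate $\widehat{\mathsf E}[R_{ij}(S)]$ of the mean of the residual

$$R_{ij}(S)=(\theta_i(S)-a_{ij})^2+(\theta_j(S)-a_{ji})^2.$$

### 2.3 The Pairwise Pooling Algorithm

The algorithm looks for an assortment whose estimated disagreement is large. This search uses the existing tables and requires no new customers. The algorithm then probes that assortment and adds it to the pools that represent it poorly. Because the number of classes is unknown, it doubles a limit $M$ on the pool size when necessary.

**Pairwise Pooling (PP)**

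**Inputs:** A nonempty collection $\mathcal G\subseteq\mathcal S$ and parameters $\epsilon,\delta\in(0,1)$. Let $\eta=\epsilon/(800C^3)$.

**Description:** For $M=1,2,4,\ldots$, start a new *run* with empty pools and batch size $n=\lceil24(M+\log(NC/\delta))/\eta^2\rceil$, and repeat the following steps.

1. Call $S$ *certified* if $\min_{\boldsymbol\alpha}\widehat{\mathsf E}[D(S)]\le91C^3\eta$. If every $S\in\mathcal G$ is certified, stop the algorithm.
2. Otherwise, probe an uncertified $S\in\mathcal G$. *Mark* each pair $\{i,j\}\subseteq S^+$ with $\min_{\boldsymbol\alpha}\widehat{\mathsf E}[R_{ij}(S)]>9\eta$.
3. If no pair is marked, or the pool of a marked pair already has $M$ members, abandon the run. Otherwise, append $S$ to the pool of every marked pair and estimate the new entries of the $5N^2$ tables.

**Output:** For each $S\in\mathcal G$, the vector $\widehat{\boldsymbol p}(S)=\widehat{\mathsf E}[\boldsymbol z(S)]$, evaluated at coefficients that attain the minimum in Step 1.

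The next theorem is proved in Appendix A.

**Theorem 2.3** (Uniform Prediction)**.** *Let $\nu$ be any distribution, and let $m=d\big(\epsilon/(6400C^3)\big)\log(C/\epsilon)$. The PP algorithm offers only assortments in $\mathcal G$. With probability at least $1-\delta$, it stops after at most*

$$c_1\,\frac{C^8N^2m^2\big(m+\log(N/\delta)\big)}{\epsilon^2}$$

*two-visit customers, and its output satisfies $\|\widehat{\boldsymbol p}(S)-\boldsymbol p(S)\|_1\le\epsilon$ for all $S\in\mathcal G$.*

The reason for termination is a dimension count. If every pool represented $S$ well, then the approximations would agree and $S$ would already be certified. Each probe therefore adds a new direction to some pool. With $K$ classes, a pool can gain such directions only $O(K\log(1/\eta))$ times, however many assortments there are.

**Computation:** Each minimization above is a quadratic program of polynomial size. The search for an uncertified assortment, like the elimination step in the next section, ranges over as many as $|\mathcal S|$ assortments. We do not claim that these steps take polynomial time. Even for a known model with two classes, finding an optimal assortment is NP-hard (Rusmevichientong et al., 2014).

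## 3. Dynamic Optimization

Because the PP algorithm never leaves the collection $\mathcal G$, we can apply it to the assortments that are still candidates for optimality. As the required accuracy increases, the experiments then become correspondingly cheaper.

**Pooled Elimination (PE)**

**Input:** The horizon $T$. Let $\mathcal G_1=\mathcal S$.

**Description:** For each cycle $\ell=1,2,\ldots$, until the horizon ends:

1. **Estimation:** Apply PP to $\mathcal G_\ell$ with $\epsilon=2^{-\ell}$ and $\delta=1/T$. Let $\widehat f(S)=\sum_{i\in S}w_i\widehat p_i(S)$.
2. **Elimination:** Let $\mathcal G_{\ell+1}=\big\{S\in\mathcal G_\ell:\widehat f(S)\ge\max_{S'\in\mathcal G_\ell}\widehat f(S')-2^{1-\ell}\big\}$.

The policy uses no information about $\nu$. The proof of its guarantee is in Appendix B.

**Theorem 3.1** (Regret with Two Visits)**.** *Consider the two-visit model of Section 1.1 with any feasible collection $\mathcal S$.*

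*(a) For any $\nu$, let $d_T=d\big(1/(6400C^3\sqrt T)\big)$. Then*

$$\mathrm{Regret}(T,\mathrm{PE})\le c_2\,C^4\,d_T^{3/2}\,N\sqrt{T\log^3(NT)}.$$

*In particular, the bound holds with $K$ in place of $d_T$ for every model with $K$ classes.*

*(b) Suppose that the model has $K$ classes, and that $\Delta\in(0,1]$ satisfies $f(S)\le Z^*-\Delta$ for every suboptimal $S\in\mathcal S$. Then*

$$\mathrm{Regret}(T,\mathrm{PE})\le c_3\,\frac{C^8K^3N^2\log^3(8C/\Delta)}{\Delta}\,\log(NT).$$

**Extension to Random Coefficients:** Part (a) also applies when there are infinitely many classes. Suppose that the utilities are linear in $F$ product features, with a coefficient vector $\boldsymbol\beta\in\mathbb R^F$ that varies across customers:

$$v_i=\exp\big(\mu_i+\boldsymbol\phi_i^\top\boldsymbol\beta\big),\qquad\mu_i\in\mathbb R,\qquad\|\boldsymbol\phi_i\|_1\le1.\tag{7}$$

The selection probabilities are analytic in $\boldsymbol\beta$, uniformly over assortments, so $d(\rho)$ grows only polylogarithmically in $1/\rho$. Appendix C gives the details.

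**Corollary 3.2** (Random-Coefficients Logit)**.** *Suppose that Equation (7) holds, and that for some $\sigma\ge1$ we have $\Pr\{\|\boldsymbol\beta\|_\infty>t\}\le2e^{-t/\sigma}$ for all $t>0$. Then, in the two-visit model,*

$$\mathrm{Regret}(T,\mathrm{PE})\le c_2\,C^4N\sqrt{T\log^3(NT)}\ \big(c_4\,\sigma\log^2(NT)\big)^{3F/2}.$$

For fixed $F$ and $\sigma$, this is $\tilde O(C^4N\sqrt T)$. Gaussian coefficients are included. The policy does not need to know the intercepts, the features, or the distribution of $\boldsymbol\beta$.

## 4. A Lower Bound

For a single MNL model with bounded weights, the regret grows as $\sqrt N$. The next theorem shows that for general mixtures, the factor $N$ in Theorem 3.1 is necessary. Its proof is in Appendix D.

**Theorem 4.1** (Lower Bound with Two Visits)**.** *Consider the two-visit model under the capacity constraint, with $3\le C\le N/4$ and $6\le K\le N/4$. There are marginal profits such that, for every $T\ge400(C+1)^4K^3N^6$ and every policy $\psi$, some model with $K$ classes satisfies*

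$$\mathrm{Regret}(T,\psi)\ge c_5\,\frac{N\sqrt{KT}}{C}.$$

In the construction, a small group of customers behaves like one of the known classes on all competitive assortments but one, where it reverses the order of two products. There are on the order of $KN^2$ choices for the class and the pair, and the retailer must examine them separately.

For fixed $C\ge3$ and $K\ge6$, Theorems 3.1 and 4.1 together show that the minimax regret is $\tilde\Theta(N\sqrt T)$ for large $N$ and long horizons.

## 5. Extensions and Future Work

It is not necessary that every customer return. Suppose that each does so with probability $\pi>0$, independently of everything else, and that regret is counted over the visits that occur. The policy can repeat its current pair of offers until a customer completes both visits, and ignore the incomplete records. Each observation then takes $1/\pi$ arrivals on average. The proof in Appendix B applies with $\Gamma$ replaced by $\Gamma/\pi$, so the bound in Theorem 3.1(a) grows by a factor of $\pi^{-1/2}$.

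Our benchmark does not tailor the second offer to the first selection, but the data collected by PP contain the information needed to do so. On the event of Lemma A.1, the output coefficients satisfy $\mathsf E_\nu\|\boldsymbol\theta(S)-\boldsymbol y(S)\|_1^2\le\epsilon$ for all $S\in\mathcal G$. By the Cauchy–Schwarz inequality, $\mathsf E_\nu[\boldsymbol y(S)\boldsymbol y(S')^\top]$ is then within $2\sqrt\epsilon+\epsilon$ of the joint distribution in Equation (1), in entrywise $\ell_1$ norm. The existing tables estimate this matrix to within $(2C+1)^2\eta\le\epsilon$. We have not determined the best regret against a benchmark that personalizes its offers.

Several other questions remain. Our bounds leave a gap between $K^{1/2}$ and $K^{3/2}$, and we have not optimized the power of $C$. The lower bound uses very large weights, so a rate of $\sqrt{NT}$ may be possible when the weights are bounded. It would also be useful to implement the policy in polynomial time for fixed $K$ under the capacity constraint.

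## A. Proof of Theorem 2.3

We use three lemmas, whose proofs are in Appendices A.1–A.3. Call an estimated table *accurate* if it differs from the true table by at most $\eta$ in spectral norm.

**Lemma A.1.** *With probability at least $1-\delta$, every estimated table used by PP, including every probe table, is accurate in every run.*

The second lemma converts accuracy of the tables into accuracy of the estimated expectations.

**Lemma A.2.** *If the tables are accurate, then for all $S\in\mathcal G$ and all admissible coefficients,*

$$\big|\widehat{\mathsf E}[D(S)]-\mathsf E_\nu[D(S)]\big|\le6C^3\eta\qquad\text{and}\qquad\big\|\widehat{\mathsf E}[\boldsymbol z(S)]-\mathsf E_\nu[\boldsymbol z(S)]\big\|_1\le4C^3\eta.$$

*For the assortment $S$ being probed, we also have $\big|\widehat{\mathsf E}[R_{ij}(S)]-\mathsf E_\nu[R_{ij}(S)]\big|\le8\eta$.*

The third lemma limits the size of a pool. For a fixed pair $\{i,j\}$, regard $u(B)=(\theta_i(B),\theta_j(B))$ as an element of the Hilbert space of pairs of random variables, with $\|(g,h)\|^2=\mathsf E_\nu[g^2+h^2]$.

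**Lemma A.3.** *Let $B_1,\ldots,B_s\in\mathcal S$ satisfy $i,j\in B_r^+$ for all $r$. Suppose that for each $r\le s$,*

$$\min_{\|\boldsymbol\alpha\|_2\le1}\Big\|u(B_r)-\sum_{q<r}\alpha_q\,u(B_q)\Big\|^2>\eta.$$

*Then $s\le9\,d(\eta/8)\log(e/\eta)$.*

*Proof of Theorem 2.3.* Only probed assortments and pool members are offered, and they all belong to $\mathcal G$. For the remaining claims, we work on the event of Lemma A.1.

*Correctness.* If $S$ is certified, Lemma A.2 gives $\mathsf E_\nu[D(S)]\le97C^3\eta$ at the minimizing coefficients. Taking expectations in Lemma 2.2 and applying Lemma A.2 again, we obtain

$$\|\widehat{\boldsymbol p}(S)-\boldsymbol p(S)\|_1\le4C^3\eta+8\,\mathsf E_\nu[D(S)]\le780C^3\eta\le\epsilon.$$

*Every probe marks a pair.* Suppose that the probe of $S$ marks none. By Lemma A.2, each pair in $S^+$ then has an admissible coefficient vector with $\mathsf E_\nu[R_{ij}(S)]\le17\eta$. Different pairs have separate coefficient vectors, so we can use all of these at once. The errors $e_{ij}=a_{ij}-\theta_i(S)$ satisfy $\mathsf E_\nu[e_{ij}^2]\le17\eta$. Because the selection probabilities sum to one, we have

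$$a_{0j}-y_0=e_{0j}+\sum_{k\in S}e_{k0}\qquad\text{and}\qquad a_{ij}-y_i=e_{ij}-e_{i0}$$

for $j\in S$ and $i\in S\setminus\{j\}$. Minkowski's inequality gives

$$\mathsf E_\nu[D(S)]\le C\big[(C+1)^2+4C(C-1)\big]\cdot17\eta\le85C^3\eta.$$

Thus $\widehat{\mathsf E}[D(S)]\le91C^3\eta$, which contradicts the choice of $S$ as uncertified.

*Termination.* If $\{i,j\}$ is marked, Lemma A.2 gives $\min_{\boldsymbol\alpha}\mathsf E_\nu[R_{ij}(S)]>\eta$. The same was true of each earlier member of the pool when it was added. Hence the pool, followed by $S$, satisfies the hypothesis of Lemma A.3. A run can therefore be abandoned only if $M+1\le9\,d(\eta/8)\log(e/\eta)$. Each run is finite, so the algorithm stops in a run with

$$M\le18\,d(\eta/8)\log(e/\eta)=O(m).$$

*Number of customers.* Every probe of a run, except possibly the last, enlarges a pool. A run thus has at most $M\binom{N+1}2+1\le MN^2$ probes. Each probe has at most $C(C+1)\le2C^2$ tables, with at most $2M$ entries each. The run therefore estimates at most

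$$5N^2M^2+4C^2N^2M^2\le6C^2N^2M^2$$

entries, each from $n=O\big(C^6(M+\log(N/\delta))/\epsilon^2\big)$ customers. Summing over the geometrically increasing values of $M$ proves the bound. $\square$

### A.1 Proof of Lemma A.1

Condition on the history before the run with limit $M$. The bound of $MN^2$ probes holds whether or not the tables are accurate. Label each probe table by the number of its probe and by its position within that probe. All tables of the run then have labels in a fixed set of size at most $5N^2+2C^2MN^2\le4C^2MN^2$.

Fix a label. Let $\Xi$ be the matrix of estimation errors of that table at the end of the run, padded with zeros to size $(M+1)\times(M+1)$. The error matrix at any earlier stage is a submatrix of $\Xi$, so it suffices to bound $\|\Xi\|$.

Fix unit vectors $\boldsymbol x$ and $\boldsymbol x'$. Let $\xi_k$ be the estimation error of the $k$th batch of the run. Set $b_k=x_rx'_s$ if this batch estimates entry $(r,s)$ of our table, and $b_k=0$ otherwise. Then $\boldsymbol x^\top\Xi\boldsymbol x'=\sum_kb_k\xi_k$. The number $b_k$ is determined before the batch begins, and $\sum_kb_k^2\le1$ because each entry is estimated at most once.

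Given the past, $\xi_k$ is a centered average of $n$ independent Bernoulli variables. By Hoeffding's lemma, for each $\lambda>0$ the partial products of

$$\exp\big(\lambda b_k\xi_k-\lambda^2b_k^2/(8n)\big)$$

form a supermartingale, and the number of batches is bounded. Markov's inequality with $\lambda=2n\eta$ gives

$$\Pr\{\boldsymbol x^\top\Xi\boldsymbol x'>\eta/2\}\le e^{-n\eta^2/2}.$$

The unit sphere of $\mathbb R^{M+1}$ has a $1/4$-net with at most $9^{M+1}$ points, and $\|\Xi\|$ is at most twice the maximum of $\boldsymbol x^\top\Xi\boldsymbol x'$ over pairs of net points (Vershynin, 2018, Sections 4.2 and 4.4). Since $81^{M+1}\le e^{9M}$, the probability that the run has an inaccurate table is at most

$$4C^2MN^2\,e^{9M}\,e^{-12M}\Big(\frac{\delta}{NC}\Big)^{12}\le4Me^{-3M}\delta.$$

The sum of these bounds over all $M\ge1$ is less than $\delta$. $\square$

### A.2 Proof of Lemma A.2

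With accurate tables and admissible coefficients, the estimated mean of each monomial has error at most $\eta$. The error for a polynomial is therefore at most $\eta$ times the sum of the absolute values of its nonconstant coefficients.

For $(a_{0j}-y_0)^2$, this sum is at most $(C+2)^2-1$. For $(a_{ij}-y_i)^2$ with $i\in S$, it is $4$. For $D(S)$ it is thus at most

$$C\big[(C+2)^2-1+4C(C-1)\big]=C(5C^2+3)\le6C^3.$$

The absolute coefficients of all the $y_j$, including the constant in $y_0$, sum to at most $2C+1$. Across the coordinates of $\boldsymbol z$, each $y_j$ appears once on its own and at most $2C$ times multiplied by a variable. The total for $\boldsymbol z$ is therefore at most $(2C+1)^2\le4C^3$.

Finally, expand $(\theta_i(S)-a_{ij})^2$. The terms $\theta_i(S)^2-2\theta_i(S)a_{ij}$ are estimated by applying the vector $(1,-2\boldsymbol\alpha_{ij})$ to a probe table, with error at most $\sqrt5\,\eta$. The term $a_{ij}^2$ has error at most $\eta$. The two squares in $R_{ij}(S)$ together have error at most $2(\sqrt5+1)\eta\le8\eta$. $\square$

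### A.3 Proof of Lemma A.3

Let $G_r$ be the Gram matrix of $u(B_1),\ldots,u(B_r)$, with the convention that an empty determinant equals one. By the Schur complement formula,

$$\frac{\det(\eta I+G_r)}{\det(\eta I+G_{r-1})}=\eta+\min_{\boldsymbol\alpha\in\mathbb R^{r-1}}\bigg\{\Big\|u(B_r)-\sum_{q<r}\alpha_qu(B_q)\Big\|^2+\eta\|\boldsymbol\alpha\|_2^2\bigg\}\ge2\eta.$$

For the inequality, note that the first term in braces exceeds $\eta$ when $\|\boldsymbol\alpha\|_2\le1$, and the second does otherwise. Hence $\log\det(I+G_s/\eta)\ge s\log2$.

Write $d=d(\eta/8)$, and let $U$ satisfy Equation (2) with $\rho=\eta/8$. Decompose each $u(B_r)$ into its projection onto $U\times U$ and an orthogonal remainder. This gives $G_s=G'+G''$, where both matrices are positive semidefinite. The matrix $G'$ has rank at most $2d$, and its trace is at most $s$ because $\|u(B_r)\|\le1$. The trace of $G''$ is at most $s\eta/4$. By the concavity of $\log\det$ and the inequality of arithmetic and geometric means,

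$$s\log2\le\log\det(I+G'/\eta)+\frac{\operatorname{tr}G''}{\eta}\le2d\log\Big(1+\frac{s}{2d\eta}\Big)+\frac s4.$$

Set $x=s/(2d)$. Since $\eta<1$ and $\log(1+x)\le1+x/5$, we obtain

$$(\log2-1/4)\,x\le\log(1+x)+\log(1/\eta)\le x/5+\log(e/\eta).$$

As $\log2-1/4-1/5>2/9$, it follows that $s=2dx\le9d\log(e/\eta)$. $\square$

## B. Proof of Theorem 3.1

For the analysis, let the policy continue beyond period $T$, and count the regret only up to $T$. Call a cycle *successful* if both conclusions of Theorem 2.3 hold for it. For any fixed $L$, the first $L$ cycles are all successful with probability at least $1-L/T$. The complementary event contributes at most $2L$ to the regret.

Suppose that these cycles are successful. In cycle $\ell\le L$, we have $|\widehat f(S)-f(S)|\le2^{-\ell}$ on $\mathcal G_\ell$. By induction, every optimal assortment survives the cycle, and

$$f(S)\ge Z^*-4\cdot2^{-\ell}\qquad\text{for all }S\in\mathcal G_{\ell+1}.\tag{8}$$

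A customer in cycle $\ell\le L$ therefore contributes at most $16\cdot2^{-\ell}$, a bound that is trivial for $\ell=1$. Because the collections are nested, each customer after cycle $L$ contributes at most $8\cdot2^{-L}$. Thus, if a successful cycle $\ell\le L$ uses at most $\Gamma4^\ell$ customers, then

$$\mathrm{Regret}(T,\mathrm{PE})\le32\,\Gamma\,2^L+8T\,2^{-L}+2L.\tag{9}$$

We may assume that $c_1\ge1$. For part (a), let $\Gamma=2c_1C^8N^2d_T^3\log^3(NT)$. If $T<4\Gamma$, the regret is at most $2T\le4\sqrt{\Gamma T}$. Otherwise, take $L=\lfloor\log_2\sqrt{T/\Gamma}\rfloor\ge1$. For $\ell\le L$, we have $2^{-\ell}\ge T^{-1/2}$, so the quantity $m$ in Theorem 2.3 is at most $d_T\log(NT)$. A successful cycle then uses at most $\Gamma4^\ell$ customers, and Equation (9) bounds the regret by $50\sqrt{\Gamma T}$.

For part (b), let $L$ be the smallest integer with $4\cdot2^{-L}<\Delta$, so that $2^L\le8/\Delta$. For $\ell\le L$, we have $m\le K\log(8C/\Delta)$, and we can take

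$$\Gamma=2c_1C^8N^2K^3\log^3(8C/\Delta)\log(NT).$$

By Equation (8), $\mathcal G_{L+1}$ contains only optimal assortments, so the middle term of Equation (9) can be dropped. The remaining terms are $O(\Gamma/\Delta)$. $\square$

## C. Proof of Corollary 3.2

Fix $\rho\in(0,1)$, and let $R=\sigma\log(4/\rho)$ and $k=\lceil\log_4(8/\rho)\rceil$. Cover $[-R,R]^F$ by $\lceil2R\rceil^F$ unit cubes with disjoint interiors, assigning each boundary point to one cube. Let $U$ consist of the functions of $\boldsymbol\beta$ that are polynomials of degree at most $k$ on each cube and vanish elsewhere. Its dimension is at most $\lceil2R\rceil^F(k+1)^F$.

Fix $S$, an alternative $i\in S^+$, and a point $\boldsymbol\beta$ in a cube with center $\boldsymbol\beta_0$. For complex $\zeta$, let $g(\zeta)$ be the value of $\theta_i(S)$ at the coefficient vector $\boldsymbol\beta_0+\zeta(\boldsymbol\beta-\boldsymbol\beta_0)$. We have $|\boldsymbol\phi_j^\top(\boldsymbol\beta-\boldsymbol\beta_0)|\le1/2$ for all $j$. Hence, when $|\zeta|\le2$, every weight has complex argument in $[-1,1]$. Since $\cos1>1/2$, the real part of the denominator of $g$ is at least half the sum of the moduli of its terms. Thus $g$ is analytic on this disc, and $|g|\le2$ there.

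By Cauchy's estimate, the $r$th Taylor coefficient of $g$ at zero has modulus at most $2^{1-r}$. This coefficient is a polynomial of degree at most $r$ in $\boldsymbol\beta$. Truncating the series for $g(1)$ at degree $k$ therefore gives an element of $U$ that is within $2^{1-k}$ of $\theta_i(S)$ on every cube. Its mean squared error is at most

$$4^{1-k}+\Pr\{\|\boldsymbol\beta\|_\infty>R\}\le\rho.$$

Taking conditional expectations given $\boldsymbol v$ turns $U$ into a space of functions of $\boldsymbol v$, without increasing the dimension or the error. Hence $d(\rho)\le\lceil2R\rceil^F(k+1)^F$. For $\rho=1/(6400C^3\sqrt T)$, this gives $d_T\le(c_4\sigma\log^2(NT))^F$, and the result follows from Theorem 3.1(a). $\square$

## D. Proof of Theorem 4.1

It is convenient to allow *list classes*. A customer in such a class buys the first available product on an ordered list, and buys nothing if none is available. A list of length $s$ is the limit, as $\lambda\to\infty$, of the logit class with weights $\lambda^s,\lambda^{s-1},\ldots,\lambda$ on the list and zero elsewhere. For a fixed policy and horizon, the regret is continuous in the finitely many probabilities in Equation (1). A lower bound that uses list classes therefore holds for logit classes with half the constant.

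**The reference model.** Partition the products into groups $I,J,L,H$ with $|L|=K-5$, $|H|=C-3$, and $|I|,|J|\ge N/4$. The marginal profit is $1/4$ on $I\cup L$, $1/2$ on $J$, and $1$ on $H$. Fix an order within each group. The model $\nu_0$ has the following $K-1$ classes:

1. three classes of mass $3/10$ each, whose lists are $I$, $J$, and $L$, respectively;
2. a logit class of mass $1/20$, with all weights equal to one;
3. for each $l\in L$, a class of mass $1/(20|L|)$, whose list is $L\setminus\{l\}$, then $I$, then $J$.

For $x=(i,j,l)\in I\times J\times L$, call $S_x=H\cup\{i,j,l\}$ a *standard* assortment. All standard assortments have the same profit $Z_0$ under $\nu_0$. Let $q=1/(20(C+1)^2)$. We claim that every other feasible $S$ has profit at most $Z_0-q$.

Suppose first that $S$ misses one of $I,J,L$. Relative to a standard assortment, it loses at least $3/40$ from the classes in item 1. It gains at most $1/20$ from item 2 and at most $1/80$ from item 3. The net loss is at least $1/80\ge q$.

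Otherwise, $S$ is a disjoint union $\{i,j,l\}\cup E$ with $(i,j,l)\in I\times J\times L$, $|E|\le C-3$, and $E\ne H$. Only the profit from the logit class differs from that of a standard assortment. Per customer of that class, it equals

$$1-\frac{3+\sum_{k\in E}(1-w_k)}{4+|E|}.$$

This is at most $1-3/C$ if $|E|<C-3$, and at most $1-3.5/(C+1)$ if $|E|=C-3$. Both values are at least $1/C^2$ below the standard value $1-3/(C+1)$. Multiplying by the mass $1/20$ proves the claim.

**The alternatives.** Let $r=|I||J||L|$, so that $KN^2/96\le r\le KN^2$. The hypothesis on $T$ gives $T\ge r^3/q^2$. Set $\gamma=\sqrt{qr/(48T)}$, and note that $\gamma\le q/r\le1/(20|L|)$.

For $x=(i,j,l)$, obtain the $K$-class model $\nu_x$ by moving mass $\gamma$ from class $l$ of item 3 to a new class with the list

$$L\setminus\{l\},\quad I\setminus\{i\},\quad j,\quad i,\quad J\setminus\{j\}.$$

The old and new classes make the same selection from every standard assortment except $S_x$, where the selection changes from $i$ to $j$. Under $\nu_x$, the profit of $S_x$ is therefore $Z_0+\gamma/4$. Every other feasible assortment has profit at most $Z_0$, by the claim and the inequality $\gamma\le q$.

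Consider the two selections of one customer under $\nu_0$ and $\nu_x$. Their joint distributions coincide if both offers are standard and different from $S_x$. In all cases, they differ in at most two outcomes, by $\gamma$ in each. The logit class gives every outcome probability at least $q$. The Kullback–Leibler divergence is at most the chi-squared divergence, and hence at most $2\gamma^2/q$.

**The regret.** Among the $2T$ offers, let $T_x$ count those equal to $S_x$, and let $V$ count the nonstandard ones. Write $\mathsf E_0$ and $\mathsf E_x$ for expectations when $\psi$ faces $\nu_0$ and $\nu_x$. If the regret under $\nu_0$ is at least $\sqrt{rT}$, the theorem follows. Otherwise,

$$\mathsf E_0[V]\le\sqrt{rT}/q\le T/r.$$

Choose $x$ with $\mathsf E_0[T_x]\le2T/r$. By the chain rule, the divergence of the law of the history under $\nu_0$ from its law under $\nu_x$ is at most

$$\frac{2\gamma^2}{q}\,\mathsf E_0[T_x+V]\le\frac{6\gamma^2T}{qr}=\frac18.$$

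By Pinsker's inequality, the total variation distance between these laws is at most $1/4$. Since $0\le T_x\le2T$ and $r\ge4$, we get $\mathsf E_x[T_x]\le2T/r+T/2\le T$. The regret under $\nu_x$ is therefore at least

$$\frac\gamma4\big(2T-\mathsf E_x[T_x]\big)\ge\frac14\sqrt{\frac{qrT}{48}},$$

which is at least an absolute constant times $N\sqrt{KT}/C$. $\square$
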